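\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\title{Quantum LDPC codes with sublogarithmic covering radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The covering radius of a syndrome tells how far from the violated checks one must go to find a correction. Delfosse, Londe and Beverland used logarithmic bounds on this radius to analyze their Union-Find decoder for quantum LDPC codes.
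We ask whether the logarithm is necessary.
It is necessary for classical LDPC codes, toric codes and hypergraph product codes, and for these codes their decoder may return a wrong correction for an error of weight $O(\sqrt{n \log n})$.
We prove that it is not necessary in general.
There exist CSS codes with bounded degree, and with dimension and distance $n^{1-o(1)}$, in which every syndrome has covering radius $O(\sqrt{\log n \log\log n})$.
For these codes, given a perfect syndrome, the Union-Find decoder corrects every error of weight up to $n^{1-o(1)}$.
\end{abstract}

\section{Introduction}

An error in a Low Density Parity Check (LDPC) code can hide far from its syndrome. Take a codeword of a classical LDPC code and keep only the bits that lie in a ball of the Tanner graph, centered on one of its non-zero bits. All the violated checks are on the boundary of the ball, but the center must still be corrected. Since balls grow at most exponentially, an error of weight $w$ can reach distance $\Omega(\log w)$ from its syndrome. In a quantum code, a correction can be moved by stabilizers and this argument breaks down. In the familiar examples its conclusion survives: moving a string or a membrane does not bring it close to its boundary.

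\medskip
Delfosse, Londe and Beverland~\cite{DLB} call this distance the \emph{covering radius} of the syndrome. It controls their extension of the Union-Find decoder~\cite{DN} to quantum LDPC codes, which enlarges a neighborhood of the syndrome until it contains a correction. They bound the covering radius by $O(\log w)$ for low-weight errors in quantum expander codes and in higher-dimensional hyperbolic codes, and they deduce that $\Omega(n^\alpha)$ errors are corrected for some $\alpha > 0$. A logarithmic radius makes the neighborhood polynomially larger than the error, so that this analysis cannot come close to the minimum distance.

\medskip
In this work, we ask whether a quantum LDPC code with large distance can have a covering radius smaller than logarithmic. The answer is yes. We prove the existence of a family of $[[n,k,d]]$ CSS codes with bounded degree such that every $X$ or $Z$ syndrome has covering radius at most
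$$
\gamma = O\big(\sqrt{\log n \log\log n}\big),
$$
and such that $k, d \geq n 2^{-\gamma}$ (Theorem~\ref{theo:main}). For these codes, the Union-Find decoder corrects every error of weight up to $n2^{-\gamma} = n^{1-o(1)}$. This holds for the growth rule of~\cite{DLB} and for the original rule of~\cite{DN}. The construction is probabilistic and asymptotic, and we assume throughout that the syndrome is measured without error.

\medskip
In such a code, each check comes with a fixed list of $n^{o(1)}$ qubits, and a correction can always be found in the lists of the violated checks. This has no classical counterpart. We show that the logarithm is unavoidable in every LDPC code that contains a classical code in a suitable metric sense, a class which includes toric codes and hypergraph product codes~\cite{TZ}. For these codes, the growth rule of~\cite{DLB} also meets a square-root barrier: some error of weight $O(\sqrt{n\log n})$ produces a neighborhood that contains a wrong correction.

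\medskip
To our knowledge, the previous worst-case guarantees for the Union-Find decoder on quantum LDPC codes do not exceed $O(\sqrt n)$~\cite{DN, DH, DLB}. Its threshold for random errors in the surface code was established in~\cite{YLY}. Krishna, Livni Navon and Wootters~\cite{KLW} reduce errors to erasures with an adaptive growth, and they correct $\Omega(\sqrt n)$ errors in quantum expander codes. Decoders of a different kind correct $\Omega(n)$ errors in good quantum LDPC codes~\cite{GPT, LZ}, and we do not improve on this number. What is new is that the distance to the syndrome alone is enough to locate an almost linear number of errors.

\medskip
Our codes are iterated homological products. Golowich and Guruswami~\cite{GG}, building on Kaufman and Tessler~\cite{KT}, used such products of a locally testable code to obtain subsystem codes with distance $n^{1-\varepsilon}$. Our distance bound follows their argument. Our main technical result concerns the covering radius of the product. When a factor is placed on an expander graph and all its logical errors are dense, it adds its full diameter to the diameter of the product, but only a constant to our bound on the covering radius. The reason is that two dense subsets of an expander are always close to each other. The factor we use is a variant of the cubical complexes of Dinur, Lin and Vidick~\cite{DLV}, and we return to bounded degree with the layer construction of~\cite{WB, HLL, YBW}.

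\medskip
Section~\ref{sec:background} fixes the notation. In Section~\ref{sec:linking}, we give a dual description of the covering radius and we relate it to the decoder. The lower bound and the square-root barrier are proven in Section~\ref{sec:slice}. Section~\ref{sec:product} bounds the covering radius of a product. The factor is built in Section~\ref{sec:inner} and the degree is reduced in Section~\ref{sec:reduction}. These ingredients are assembled in Section~\ref{sec:main}.

\section{Background and Notation} \label{sec:background}

\subsection{Graphs}

We write $\dist_T$ for the distance in a graph $T$. The distance between two sets is the minimum distance between their elements. The set $B_T(U, R)$ contains the vertices at distance at most $R$ from $U$, and $S_T(U,R)$ contains those at distance exactly $R$. If $T$ has degree at most $\delta \geq 2$, a ball of radius $R$ around a vertex has at most $\delta^{R+1}$ vertices. The interior $\Int(U)$ is the set of vertices $u$ with $B_T(u,1) \subseteq U$. In the Cartesian product $\Gamma \times \Lambda$ of two graphs, the distance is the sum of the distances in $\Gamma$ and in $\Lambda$. We use $\log$ for the logarithm in base 2, and $[N] = \{1, \dots, N\}$.

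\subsection{Chain complexes and CSS codes}

A \emph{complex} $A$ is a finite sequence of $\Z_2$-linear spaces $A_i$, each with a basis of \emph{$i$-cells}, together with maps $\partial: A_i \to A_{i-1}$ such that $\partial^2 = 0$. We identify a chain $x \in A_i$ with its support. Its weight is $|x|$, and $(x, x')$ is the inner product modulo 2. The homology groups are denoted $H_i(A)$. Two cells are \emph{incident} if one belongs to the boundary of the other. The \emph{degree} of $A$ is the maximum degree of its incidence graph. The \emph{transposed} complex is obtained by replacing $\partial$ with $\partial^T$ and $i$ with $-i$.

\medskip
We say that $A$ has \emph{filling constant} $K$ if every boundary $b$ can be written $b = \partial a$ with $|a| \leq K|b|$, and if the same holds in the transposed complex.

\medskip
A \emph{CSS code} is a complex $B_1 \to B_0 \to B_{-1}$. Its $1$-cells are the $X$ checks, its $0$-cells are the qubits and its $(-1)$-cells are the $Z$ checks. An $X$ error is a chain $x \in B_0$ and its \emph{syndrome} is $\partial x$. In this paper, a syndrome always means the syndrome of some error. The error $x$ is a \emph{logical} error if $\partial x = 0$, and it is \emph{non-trivial} if it is not in the space $\partial B_1$ of $X$ stabilizers. The same notions for $Z$ are obtained by transposition. The code encodes $k = \dim H_0(B)$ qubits. The minimum weight of a non-trivial logical $X$ error is $d_X$, and $d = \min(d_X, d_Z)$. For a longer complex $A$, we write $k_A$ and $d_A$ for the parameters of the code $A_1 \to A_0 \to A_{-1}$.

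\subsection{Union-Find decoder}

The Tanner graph $T$ for $X$ errors is the incidence graph between qubits and $Z$ checks. The \emph{covering radius} of a syndrome $\sigma$ is the smallest $r$ such that $\sigma$ is the syndrome of an error contained in $B_T(\sigma, r)$. For $Z$ errors one uses the Tanner graph of the $X$ checks.

\medskip
A set $\cE$ of vertices of $T$ is \emph{valid} if $\sigma \cap \cE$ is the syndrome of an error contained in $\Int(\cE)$. This happens iff each connected component of $\cE$ is valid~\cite[Lemma~3.1]{DLB}. The Union-Find decoder starts from $\cE = \sigma$ and it performs growth rounds until $\cE$ is valid. We consider two rules.
\begin{itemize}
\item In a round of \emph{uniform growth}~\cite{DLB}, all the neighbors of $\cE$ are added to $\cE$.
\item In a round of \emph{selective growth}~\cite{DN}, only the neighbors of the invalid components are added.
\end{itemize}
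The decoder then returns an arbitrary error in $\Int(\cE)$ with syndrome $\sigma$. It runs in polynomial time by Gaussian elimination. We say that it \emph{corrects} $x$ if every possible output is equal to $x$ up to a stabilizer.

\section{Covering radius and linked pairs} \label{sec:linking}

A syndrome has a large covering radius exactly when some stabilizer detects it from far away, just as a loop detects an anyon that it encloses.

\begin{defi}
A syndrome $\sigma = \partial x$ and a $Z$ stabilizer $\tau = \partial^T z$ are \emph{linked} if $(x, \tau) = 1$.
\end{defi}

Since $(x, \tau) = (\sigma, z)$, this condition depends neither on the choice of $x$ nor on that of $z$. The next lemma holds for any notion of distance between checks and qubits.

\begin{lemma} \label{lemma:linking}
For any CSS code and any $r$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every syndrome $\sigma$ is produced by an $X$ error whose qubits are within distance $r$ of~$\sigma$.
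\item[(b)] Every linked pair $(\sigma, \tau)$ satisfies $\dist(\sigma, \tau) \leq r$.
\item[(c)] Every $Z$ stabilizer $\tau$ is a product of $Z$ checks that are within distance $r$ of $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the set of qubits within distance $r$ of $\sigma$. By linear algebra, $\sigma$ is not the syndrome of an error in $U$ iff there is a vector $z$ such that $(\sigma, z) = 1$ and $(\partial q, z) = 0$ for all $q \in U$. This means that $\tau = \partial^T z$ is linked with $\sigma$ and avoids $U$. Hence (a) and (b) are equivalent. The same argument applied to the matrix $\partial^T$ proves that (c) and (b) are equivalent.
\end{proof}

The following proposition is a variant of~\cite[Proposition~4.2]{DLB}. Because its hypothesis concerns all syndromes, it also covers selective growth.

\begin{prop} \label{prop:UF}
Assume that the Tanner graph has degree at most $\delta \geq 2$ and that every syndrome has covering radius at most $\rho$. With either growth rule, the Union-Find decoder stops after at most $\rho+1$ rounds and it corrects every error with $|x| < d / (2\delta^{\rho+3})$.
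\end{prop}

\begin{proof}
With uniform growth, after $\rho+1$ rounds the interior of $\cE$ contains $B_T(\sigma, \rho)$, so that $\cE$ is valid.

Assume that $\rho+1$ rounds of selective growth are performed. Consider the components that are valid at the beginning of one of these rounds. Any two of them are nested or disjoint. Let $y$ be the sum of valid corrections for the maximal ones. Then $y \subseteq \Int(\cE)$, and $\sigma' = \sigma + \partial y$ is the set of nodes of $\sigma$ whose component was grown in every round. Therefore $B_T(\sigma', \rho+1) \subseteq \cE$. Since $\sigma'$ is a syndrome, it has a correction $y'$ in $\Int(\cE)$. The error $y + y'$ shows that $\cE$ is valid.

In both cases the output $\tilde x$ lies in $B_T(\sigma, \rho+1)$ and $|\sigma| \leq \delta|x|$. The logical error $x + \tilde x$ has weight at most $|x| + \delta^{\rho+3}|x| < d$, so it is a stabilizer.
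\end{proof}

\section{Covering radius of codes with a classical slice} \label{sec:slice}

In this section, we identify a feature of standard codes that forces a logarithmic covering radius. For a set $Q$ of qubits, let $T_Q$ be the subgraph of $T$ induced by $Q$ and the checks adjacent to $Q$.

\begin{defi}
A set $Q$ of at least two qubits is a \emph{classical slice} if $T_Q$ is connected and if $Q$ contains a non-trivial logical $X$ error $\ell$ with the following property. For each $q \in \ell$, there is a logical $Z$ error $\ell_q$ such that $\ell_q \cap Q = \{q\}$ and $\dist_T(c, \ell_q) \geq \dist_{T_Q}(c, q)$ for every check $c$ of $T_Q$.
\end{defi}

Here are three examples, in which all classical codes are non-zero and have distance at least two.
\begin{itemize}
\item A classical code is a CSS code without $X$ checks. Take for $\ell$ a non-zero codeword of minimum weight, for $Q$ the bits of its connected component in $T$, and $\ell_q = \{q\}$.
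\item In the toric code with side $L \geq 3$ and with qubits on the $i$-dimensional cubes, take for $Q = \ell$ a flat sheet of $L^i$ cubes. Let $\ell_q$ be the set of translates of $q$ in the directions orthogonal to the sheet. An edge of $T$ changes one coordinate of the center of a cube by $1/2$. Counting only the coordinates along the sheet gives the required inequality.
\item In the hypergraph product of two classical codes~\cite{TZ}, let $u$ and $v$ be non-zero codewords of minimum weight in the two codes and let $b \in v$. Take $\ell = u \times \{b\}$ and $\ell_{(a,b)} = \{a\} \times v$. Let $Q$ be the set of qubits $(a,b)$ where $a$ is a bit in the connected component of $u$. The inequality holds because the projection onto the Tanner graph of the first code does not increase distances.
\end{itemize}

\begin{prop} \label{prop:slice}
Consider a code whose Tanner graph has degree at most $\delta \geq 2$ and which has a classical slice with $N$ qubits.
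\begin{enumerate}
\item[(i)] For every even $R$ with $\delta^{2R+2} < d_X$, there is an error of weight at most $\delta^{R+1}$ whose syndrome has covering radius larger than $R$.
\item[(ii)] There is an error of weight at most $(\delta^6+1) \lceil \sqrt{N \ln N} \rceil$ that the Union-Find decoder with uniform growth does not correct.
\end{enumerate}
\end{prop}

\begin{proof}
Balls and spheres without an index are taken in $T_Q$.

(i) Let $q \in \ell$ and $x = \ell \cap B(q, R)$. The syndrome $\sigma$ of $x$ lies in $S(q, R+1)$, hence $B_T(\sigma, R)$ avoids $\ell_q$. Suppose that an error $y \subseteq B_T(\sigma, R)$ has syndrome $\sigma$. Then $(x+y, \ell_q) = 1$ and $x+y$ is a non-trivial logical error. It is contained in $B_T(q, 2R+1)$, which has fewer than $d_X$ vertices. This is a contradiction.

(ii) We use one ball of errors to keep the decoder running, and a few isolated errors whose neighborhoods cover the rest of $\ell$ in the meantime. Let $s = \lceil \sqrt{N \ln N} \rceil$, so that $2 \leq s \leq N$. Let $R$ be the smallest radius such that every ball $B(p, R)$ with $p \in \ell$ contains at least $s$ qubits. It is even and positive. Pick $q \in \ell$ such that $B(q, R-2)$ contains fewer than $s$ qubits. Then $B(q, R+4)$ contains at most $\delta^6 s$ qubits.

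A sample of $s$ independent uniform qubits of $Q$ misses a given ball $B(p,R)$ with probability at most $(1-s/N)^s < 1/N$. Therefore some set $Y_0$ of at most $s$ qubits meets all these balls. Define
$$
x_0 = \ell \cap B(q, R+2), \qquad Y = \big(Y_0 \setminus B(q, R+2)\big) \cup S(q, R+4).
$$
Every qubit of $\ell \setminus x_0$ is within distance $R$ of $Y$, because a path from this qubit to $B(q, R+2)$ meets $S(q, R+4)$.

Starting from $x = x_0$, scan the qubits of $Y$ and add a qubit to $x$ whenever none of its checks is currently violated. No check is ever removed from the syndrome. In the end, $|x| \leq (\delta^6+1)s$, every qubit of $Y$ is adjacent to $\sigma = \partial x$, and $\dist_{T_Q}(\sigma, q) \geq R+3$.

Assume that the decoder corrects $x$. Since $(x, \ell_q) = 1$, its output meets $\ell_q$, which requires at least $R+3$ rounds. The error $x + \ell$ is contained in $Y \cup (\ell \setminus x_0) \subseteq B_T(\sigma, R+1)$, and thus in $\Int(\cE)$. It is a possible output which is not equivalent to $x$, a contradiction.
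\end{proof}

For toric codes of fixed dimension, the weight in (ii) is $O(L^{i/2}\sqrt{\log L})$. The guarantee $\Omega(L^{i/2})$ of~\cite{DLB} is therefore optimal up to a factor $O(\sqrt{\log L})$. For quantum expander codes~\cite{LTZ}, whose distance is $\Theta(\sqrt n)$, this weight is $O(n^{1/4}\sqrt{\log n})$.

\section{Covering radius of homological products} \label{sec:product}

It is convenient to measure distances in an auxiliary graph. We come back to the Tanner graph in Section~\ref{sec:reduction}.

\begin{defi}
A complex is \emph{placed on} a connected graph $\Lambda$ if each cell is assigned a vertex of $\Lambda$, called its \emph{site}, in such a way that incident cells have equal or adjacent sites. The distance between two cells is the distance between their sites. For a code $B$ placed on $\Lambda$, we denote by $\rho_\Lambda(B)$ the smallest $r \geq 0$ for which both $B$ and its transpose satisfy the conditions of Lemma~\ref{lemma:linking} with this distance.
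\end{defi}

Throughout this section, $B$ is a CSS code with degree at most $\Delta$, placed on $\Lambda$, and
$$
A: \quad A_2 \to A_1 \to A_0 \to A_{-1} \to A_{-2}
$$
is a complex placed on $\Gamma$, with filling constant $K$, such that $H_1(A) = H_{-1}(A) = 0$. We assume $k_A, k_B \geq 1$. We denote by $A \boxtimes B$ the code formed by the three middle terms of the tensor product,
$$
(A \boxtimes B)_j = \bigoplus_{i=-1}^{1} A_{j-i} \otimes B_i \quad \text{for } j = 1, 0, -1, \qquad \partial = \partial_A + \partial_B.
$$
It is placed on $\Gamma \times \Lambda$ and its degree is at most the sum of the degrees of $A$ and $B$.

\medskip
For a chain $x$ of the product, let $x_i$ be its component whose second factor is $B_i$. We also write $x = \sum_b x(b) \otimes b$, where $b$ runs over the cells of $B$, and we call the chains $x(b)$ of $A$ the \emph{columns} of $x$. Fix bases $\xi_\alpha$ and $\zeta_\alpha$ of the logical $X$ and $Z$ errors of $A$ modulo stabilizers, dual to each other. If $a, a' \in A_0$ satisfy $\partial a = 0$ and $\partial^T a' = 0$, then
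\begin{align} \label{eq:pairing}
(a, a') = \sum_\alpha (a, \zeta_\alpha)(\xi_\alpha, a').
\end{align}
All our assumptions are invariant under transposition, so we only treat $X$ errors. We start with the distance, following~\cite{KT, GG}.

\begin{lemma} \label{lemma:distance}
The code $A \boxtimes B$ encodes $k_A k_B$ qubits and its distance is at least $d_A d_B / (1 + K\Delta)$.
\end{lemma}

\begin{proof}
Since $H_{\pm 1}(A) = 0$, the K\"unneth formula gives $H_0(A \boxtimes B) = H_0(A) \otimes H_0(B)$, and the same holds for the transpose. In particular, for a non-trivial logical $X$ error $x$, there are an index $\alpha$ and a logical $Z$ error $\zeta$ of $B$ such that $(x, \zeta_\alpha \otimes \zeta) = 1$.

The columns of $x_1$ are cycles of $A_{-1}$, hence boundaries. Write $x_1 = \partial_A a$ with $a \in A_0 \otimes B_1$ and $|a| \leq K|x_1|$. The equivalent error $x' = x + \partial a$ satisfies $x'_1 = 0$ and $|x'_0| \leq (1+K\Delta)|x|$. From $\partial x' = 0$, we get $\partial_A x'_0 = 0$ and $\partial_B x'_0 = \partial_A x'_{-1}$. The second equation shows that $u = \sum_b (x'_0(b), \zeta_\alpha)\, b$ is a logical error of $B$. It is non-trivial because $(u, \zeta) = 1$. By the first equation, $x'_0(b)$ is a non-trivial logical error of $A$ for each $b \in u$. Thus $|x'_0| \geq d_A d_B$.
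\end{proof}

The next proposition is the key step of the construction. The diameter of $\Gamma$ and the radius of $B$ appear in a maximum, and not in a sum.

\begin{prop} \label{prop:product}
Assume that any two sets of at least $d_A/(1+K\Delta)^2$ cells of $A$ are at distance at most $g$ in $\Gamma$. Then
$$
\rho_{\Gamma \times \Lambda}(A \boxtimes B) \leq \max\big( \diam \Gamma + 2, \ \rho_\Lambda(B) + g + 3 \big).
$$
\end{prop}

\begin{proof}
Let $\sigma = \partial x$ and $\tau = \partial^T z$ be a linked pair of $A \boxtimes B$. By Lemma~\ref{lemma:linking}, it is enough to bound $\dist(\sigma, \tau)$. Let $\bar\sigma$ and $\bar\tau$ be the sets of cells of $B$ at which $\sigma$ and $\tau$ have a non-zero column. If $\dist(\bar\sigma, \bar\tau) \leq 2$, then $\dist(\sigma, \tau) \leq \diam\Gamma + 2$. From now on, assume that
\begin{align} \label{eq:far}
\dist(\bar\sigma, \bar\tau) > 2.
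\end{align}
We will clean $\sigma$ and $\tau$ column by column, and extract a linked pair of $B$ from what is left.

\medskip
\emph{Cleaning $\sigma$.} We have $\sigma_1 = \partial_A x_1$. Filling each column separately, choose $y_1 \in A_{-1} \otimes B_1$ with $\partial_A y_1 = \sigma_1$ and $|y_1(b)| \leq K|\sigma(b)|$ for all $b$. Since $H_{-1}(A) = 0$, we can write $x_1 + y_1 = \partial_A a$ with $a \in A_0 \otimes B_1$. Replacing $x$ with $x + \partial a$, we may assume that $x_1 = y_1$. Then $\partial_A x_0 = \sigma_0 + \partial_B y_1$. Choose $y_0 \in A_0 \otimes B_0$ with $\partial_A y_0 = \partial_A x_0$ and $|y_0(b)| \leq K |(\sigma_0 + \partial_B y_1)(b)|$ for all $b$.

Let $y = y_1 + y_0$ and $u = x_0 + y_0$. We have $\partial_A u = 0$ and $x + y = u + x_{-1}$. Therefore $\sigma' = \partial(x+y)$ belongs to $A_0 \otimes B_{-1}$ and
\begin{align} \label{eq:sigma}
\sigma' = \sigma_{-1} + \partial_B y_0 = \partial_B u + \partial_A x_{-1}.
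\end{align}
The non-zero columns of $y$ are within distance 1 of $\bar\sigma$, and those of $\sigma'$ are within distance 2. Moreover, if the columns of $\sigma$ within distance 2 of $b$ have weight at most $M$, then
\begin{align} \label{eq:sigma_weight}
|\sigma'(b)| \leq M + K\Delta(M + K\Delta M) \leq (1+K\Delta)^2 M.
\end{align}

\emph{Cleaning $\tau$.} We have $\tau_{-1} = \partial_A^T z_{-1}$. Choose $w \in A_0 \otimes B_{-1}$ with $\partial_A^T w = \tau_{-1}$ and $|w(b)| \leq K|\tau(b)|$ for all $b$. The chain $v = z_{-1} + w$ satisfies $\partial_A^T v = 0$. Define $\tau' \in A_0 \otimes B_0$ by
\begin{align} \label{eq:tau}
\tau' = \tau_0 + \partial_B^T w = \partial_B^T v + \partial_A^T z_0.
\end{align}
If the columns of $\tau$ within distance 1 of $b'$ have weight at most $M'$, then
\begin{align} \label{eq:tau_weight}
|\tau'(b')| \leq (1+K\Delta)M'.
\end{align}

\emph{A linked pair of $B$.} By~\eqref{eq:far}, the chains $y$ and $\tau$ are disjoint, and so are $\sigma'$ and $w$. Hence
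$$
1 = (x, \tau) = (x+y, \tau) = (\sigma', z_{-1}) = (\sigma', v) = (\partial_B u, v),
$$
where the last equality follows from~\eqref{eq:sigma} and $\partial_A^T v = 0$. Define the chains of $B$
$$
u^\alpha = \sum_b (u(b), \zeta_\alpha)\, b \in B_0, \qquad v^\alpha = \sum_b (\xi_\alpha, v(b))\, b \in B_{-1}.
$$
Applying~\eqref{eq:pairing} to each column gives $\sum_\alpha (\partial u^\alpha, v^\alpha) = 1$. For some $\alpha$, the syndrome $\partial u^\alpha$ and the stabilizer $\partial^T v^\alpha$ are therefore linked in $B$. By Lemma~\ref{lemma:linking}, there are cells $b \in \partial u^\alpha$ and $b' \in \partial^T v^\alpha$ with $\dist(b, b') \leq \rho_\Lambda(B)$.

\medskip
\emph{Two dense columns.} By~\eqref{eq:sigma}, the column $\sigma'(b)$ is a logical $X$ error of $A$ and $(\sigma'(b), \zeta_\alpha) = 1$. By~\eqref{eq:tau}, the column $\tau'(b')$ is a logical $Z$ error of $A$ and $(\xi_\alpha, \tau'(b')) = 1$. Both have weight at least $d_A$. From~\eqref{eq:sigma_weight} and~\eqref{eq:tau_weight}, we obtain a column of $\sigma$ within distance 2 of $b$ and a column of $\tau$ within distance 1 of $b'$, both with weight at least $d_A/(1+K\Delta)^2$. These two columns are at distance at most $g$ in $\Gamma$, and their positions are at distance at most $\rho_\Lambda(B) + 3$ in $\Lambda$. This proves $\dist(\sigma, \tau) \leq \rho_\Lambda(B) + g + 3$.
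\end{proof}

\section{A complex with dense logical errors} \label{sec:inner}

To use Proposition~\ref{prop:product}, we need a complex with almost linear distance, with a small filling constant, and without homology next to the qubits. The complexes of Dinur, Lin and Vidick~\cite{DLV}, which generalize the lifted products of~\cite{PK}, have the first two properties. We obtain the third one by using independent local codes at the two ends of each edge. We adapt their method, and we give a complete proof because polylogarithmic losses are harmless here and they make the argument short.

\begin{prop} \label{prop:inner}
There is an integer $c$ such that, for all large $m$, there exist a connected graph $\Gamma$ with $2^m$ vertices and a complex $A_2 \to \dots \to A_{-2}$ placed on $\Gamma$ with the following properties.
\begin{enumerate}
\item[(i)] For every integer $j \geq 1$, any two sets of more than $2^m/m^j$ vertices are at distance at most $j$.
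\item[(ii)] Both $\Gamma$ and $A$ have degree at most $m^c$. Each site carries at most $m^c$ cells, including at least one $0$-cell.
\item[(iii)] $H_1(A) = H_{-1}(A) = 0$ and $k_A \geq 2^m$.
\item[(iv)] $A$ has filling constant $m^c$ and $d_A \geq 2^m/m^c$.
\end{enumerate}
\end{prop}

\subsection{Construction}

Let $G = \Z_2^m$, written multiplicatively, and let $\nu = 4m^3$. As in~\cite{AR}, pick $s_1, \dots, s_\nu \in G$ independently at random. By Hoeffding's inequality, the average of a non-trivial character over the $s_a$ exceeds $1/m$ in absolute value with probability at most $2e^{-2m}$. We fix a choice for which this happens for no character. Let $\Gamma$ be the corresponding Cayley graph and let $\mathsf S$ be its averaging operator, $(\mathsf S W)(g) = \frac 1\nu \sum_a W(gs_a)$. For non-negative functions $W, W'$ on $G$, we have
\begin{align} \label{eq:mixing}
\Big| \langle W, \mathsf S^j W' \rangle - 2^{-m} \|W\|_1 \|W'\|_1 \Big| \leq m^{-j} \|W\|_2 \|W'\|_2.
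\end{align}

A tuple of $D$ linear codes $\cC_1, \dots, \cC_D$ of length $\nu$ is \emph{$\varepsilon$-product-expanding} if the following holds. Call \emph{line word} an array indexed by $[\nu]^D$ which is supported on one line in some direction $j$, and which is a codeword of $\cC_j$ on this line. Then every sum $y$ of line words is a sum of at most $|y|/(\varepsilon\nu)$ line words.

\begin{theo}[Kalachev and Panteleev {\cite[Theorem~2]{KP}}] \label{theo:KP}
For every $D \geq 1$ and $0 < R < 1$, there is $\varepsilon > 0$ with the following property. For all $\nu$ and $e$, a tuple of $D$ independent uniformly random subspaces of $\F_{2^e}^\nu$, with prescribed dimensions at most $R\nu$, is $\varepsilon$-product-expanding with probability at least $1 - \nu^D 2^{\nu^D - e + 1}$.
\end{theo}

Let $\F$ be the field with $2^{2\nu^6}$ elements. Set $\mu_j = \nu/4$ for $j = 1,2,3$ and $\mu_j = 3\nu/4$ for $j = 4,5,6$. Choose twelve independent uniformly random codes $\cC_j^-, \cC_j^+ \subseteq \F^\nu$ of dimension $\mu_j$. For some absolute constant $0 < \varepsilon \leq 1$, the following two conditions hold with probability tending to 1.
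\begin{itemize}
\item For every non-empty $J \subseteq [6]$ and all signs $f_j$, the tuple $(\cC_j^{f_j})_{j \in J}$ and the tuple of its dual codes are $\varepsilon$-product-expanding. This follows from Theorem~\ref{theo:KP} and a union bound over a constant number of tuples.
\item Each intersection $\cC_j^- \cap \cC_j^+$ has the minimum possible dimension $\max(0, 2\mu_j - \nu)$. This fails with probability $O(\nu/|\F|)$.
\end{itemize}
Fix such codes. Let $P_j$ be a $(\nu - \mu_j) \times \nu$ matrix with kernel $\cC_j^-$ and let $E_j$ be a $\nu \times \mu_j$ matrix with image $\cC_j^+$. By the second condition, $P_jE_j$ has full rank $\nu/4$.

\medskip
Let $\cR = \F[G]$ be the group algebra and let $\Theta = \diag(s_1, \dots, s_\nu)$. We regard the matrices
$$
M_j = P_j \Theta E_j : \cR^{\mu_j} \to \cR^{\nu - \mu_j}
$$
as two-term complexes, with the source at \emph{level} 0 and the target at level 1. Their product
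$$
\cM = M_1 \otimes_\cR \dots \otimes_\cR M_6
$$
has levels $0, \dots, 6$, and its boundary map increases the level by one. We define $A_i$ to be the level $3-i$ of $\cM$, for $-2 \leq i \leq 2$. Its cells are the products of an element of a fixed $\Z_2$-basis of $\F$, an element $g \in G$ and a standard basis vector. The site of such a cell is $g$.

\subsection{Local complexes}

Fix a non-empty set $J \subseteq [6]$ and a code $\cC_j \in \{\cC_j^-, \cC_j^+\}$ for each $j \in J$. Let $L_J$ be the tensor product over $\F$ of the inclusions $\cC_j \to \F^\nu$. By the K\"unneth formula, it is exact at all levels below $|J|$. It is a direct sum of \emph{blocks}, obtained by selecting in each factor either the space $\cC_j$ or one of the $\nu$ coordinates of $\F^\nu$. The same is true of $Y \otimes L_J$ for any finite-dimensional space $Y$ over $\F$. We write $\|x\|$ for the number of non-zero blocks of $x$. The next lemma is a version of the reduction in~\cite[Section~4.3]{DLV}.

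\begin{lemma} \label{lemma:local}
There is a constant $\kappa > 0$, depending only on $\varepsilon$, such that for every chain $x$ of $Y \otimes L_J$ with level $h < |J|$, there is a chain $y$ with $\kappa \nu \|x + \partial y\| \leq \|\partial x\|$.
\end{lemma}

\begin{proof}
Assume first that $h = |J|-1$. The blocks of this level are the lines of $[\nu]^J$. Let $V$ be the space of arrays obtained by applying a linear form on $Y$ to $\partial x$. By product expansion, each element of $V$ is spanned by the line words of a set of at most $\|\partial x\|/(\varepsilon\nu)$ lines. There are at most $2^{6\nu^5} < |\F|$ sets of lines, and $V$ is not a union of fewer than $|\F|$ proper subspaces. A single set of lines therefore works for all of $V$. This gives a chain $x'$ with $\partial x' = \partial x$ and $\varepsilon\nu\|x'\| \leq \|\partial x\|$. By exactness, $x + x'$ is a boundary.

For $h < |J|-1$, we use induction on $|J|$. Remove an element $j$ from $J$ to get $J'$, and let $\kappa' \leq \varepsilon$ be the constant for $J'$. The chain $x$ consists of a chain $x_*$ of $(Y \otimes \cC_j) \otimes L_{J'}$ with level $h$ and of chains $x_1, \dots, x_\nu$ of $Y \otimes L_{J'}$ with level $h-1$. Its boundary consists of $\partial x_*$ and of the chains $x_*(a) + \partial x_a$, where $x_*(a)$ is obtained by taking the coordinate $a$ in $\cC_j$. Adding a boundary to $x$, we can ensure that $\kappa'\nu\|x_*\| \leq \|\partial x_*\| \leq \|\partial x\|$. Adding another boundary, which leaves $x_*$ unchanged, we can ensure that $\kappa'\nu\|x_a\| \leq \|\partial x_a\|$ for all $a$. Since
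$$
\sum_a \|\partial x_a\| \leq \|\partial x\| + \nu\|x_*\| \leq (1 + 1/\kappa')\|\partial x\|,
$$
the statement holds for $J$ with the constant $\kappa'^2/3$.
\end{proof}

\subsection{Small cycles}

We now consider the larger complex $\cT = \cT_1 \otimes_\cR \dots \otimes_\cR \cT_6$, where
$$
\cT_j : \cR \otimes (\cC_j^- \oplus \cC_j^+) \to \cR^\nu, \qquad (y^-, y^+) \mapsto y^- + \Theta y^+.
$$
Its blocks are indexed by pairs $(g, f)$, where $g \in G$ and $f$ is a word of length 6 over $\{-,+\} \cup [\nu]$. The level is the number of letters in $[\nu]$. The boundary map sends a block to the blocks obtained by one \emph{move}: replace a letter $-$ by some $a \in [\nu]$, or replace a letter $+$ by $a$ and multiply $g$ by $s_a$. A block of level 0 is called a \emph{vertex}. The \emph{star} of a vertex is the set of blocks that can be reached from it by moves. It has $(\nu+1)^6$ blocks and it spans a subcomplex of the form $L_{[6]}$. A block of level $h$ belongs to $2^h$ stars.

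\begin{lemma} \label{lemma:global}
Assume that $m \geq 12/\kappa$. Every cycle $x$ of $\cT$ with level at most 5 and with $\|x\| < \kappa 2^m/384$ is the boundary of a chain supported on at most $\|x\|$ stars.
\end{lemma}

\begin{proof}
As long as it decreases $\|x\|$, add to $x$ the boundary of a chain supported on one star. This process stops after at most $\|x\|$ steps. We must show that the resulting cycle, still denoted $x$, is zero.

Let $x_v$ be the restriction of $x$ to the star of a vertex $v = (g,f)$. No boundary inside this star decreases $\|x_v\|$, so Lemma~\ref{lemma:local} gives $\kappa\nu\|x_v\| \leq \|\partial x_v\|$. Consider a non-zero block $F$ of $\partial x_v$. Since $\partial x = 0$, it is also obtained by a move from a non-zero block $F'$ of $x$ which is not in the star of $v$. Say that this move writes the letter $a$ in position $j$. The sign of $F'$ in position $j$ must be opposite to $f_j$. Hence $F'$ is in the star of the vertex $v^{j,a}$ obtained from $v$ by flipping $f_j$ and multiplying $g$ by $s_a$. Because $F'$, $j$ and $a$ determine $F$, we get
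$$
\kappa\nu\|x_v\| \leq \sum_{j=1}^6 \sum_{a=1}^\nu \|x_{v^{j,a}}\|.
$$
Summing over the signs, the function $W(g) = \sum_{f \in \{-,+\}^6} \|x_{(g,f)}\|$ satisfies $\kappa W \leq 6\,\mathsf S W$. By~\eqref{eq:mixing} and the Cauchy--Schwarz inequality,
$$
\kappa \|W\|_2^2 \leq 6 \langle W, \mathsf S W \rangle \leq 6 \left( \frac 1m + \frac{|\supp W|}{2^m} \right) \|W\|_2^2.
$$
We have $1/m \leq \kappa/12$ and $|\supp W| \leq 32\|x\| < \kappa 2^m/12$. This forces $W = 0$, that is $x = 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Property (i) is~\eqref{eq:mixing} applied to indicator functions. The entries of $M_j$ are linear combinations of the $s_a$, so $A$ is placed on $\Gamma$. Property (ii) holds because $\nu$ and $\log|\F|$ are polynomial in $m$.

For (iii), note that the square of an element of $\cR$ is the square of the sum of its coefficients. An element whose coefficients have a non-zero sum is thus invertible. Since $P_jE_j$ has full rank, some maximal minor of $M_j$ is invertible in $\cR$. Consequently, $M_j$ is the direct sum of an isomorphism and of a free module of rank $\nu/2$. This module sits at level 1 for $j \leq 3$ and at level 0 for $j \geq 4$. The homology of $\cM$ is then a free module of rank $(\nu/2)^6$, concentrated at level 3.

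For (iv), we compare $\cM$ with $\cT$. Let $P_j'$ be a right inverse of $P_j$ over $\F$. Define $\iota_j: M_j \to \cT_j$ and $\pi_j: \cT_j \to M_j$ by
\begin{align*}
\iota_j(y) &= \big( (1 + P_j'P_j)\Theta E_j y, \ E_j y \big), & \pi_j(y^-, E_j y) &= y && \text{at level 0}, \\
\iota_j(z) &= P_j' z, & \pi_j(z') &= P_j z' && \text{at level 1}.
\end{align*}
These are chain maps and $\pi_j \iota_j = 1$. Their tensor products are chain maps $\iota: \cM \to \cT$ and $\pi: \cT \to \cM$ with $\pi\iota = 1$. Both increase weights by a factor at most $m^{O(1)}$, and the number of non-zero blocks of a chain agrees with its binary weight up to such a factor.

Let $x$ be a cycle of $\cM$ with level at most 5. If $|x| < 2^m/m^{c'}$, for a large enough constant $c'$, Lemma~\ref{lemma:global} applies to $\iota x$. It gives $\iota x = \partial y$, hence $x = \partial \pi y$ with $|\pi y| \leq m^{O(1)}|x|$. In particular, non-trivial cycles have weight at least $2^m/m^{c'}$. If $x$ is a boundary with $|x| \geq 2^m/m^{c'}$, then any of its preimages has weight at most $m^{O(1)}2^m \leq m^{O(1)}|x|$.

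It remains to treat the transpose. Since $g^{-1} = g$ in $G$, the transpose of $\cM$ is the product of the matrices $E_j^T \Theta P_j^T$, written in the $\Z_2$-basis of $\F$ which is dual to ours for the trace form. It is a complex of the same form as $\cM$, built from the codes $(\cC_j^+)^\perp$ and $(\cC_j^-)^\perp$. These codes satisfy the same expansion condition, so the same bounds hold.
\end{proof}

\section{Weight reduction} \label{sec:reduction}

Products of the complex $A$ have polylogarithmic degree, and their covering radius is measured in an auxiliary graph. This section removes both defects.

\begin{prop} \label{prop:reduction}
Let $B$ be a code with degree at most $\Delta \geq 1$, placed on a graph $\Lambda$, such that each site carries at least one qubit and at most $M$ cells. Let $N \geq (\Delta+1)^4$ be an integer which is at least the degree of $\Lambda$. Then there is a CSS code with length at most $4N^2M|\Lambda|$, with $k_B$ logical qubits and with distance at least $d_B/(\Delta+1)^2$, whose two Tanner graphs have degree at most 30, and in which every $X$ or $Z$ syndrome has covering radius
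$$
O\big( \log M + (\rho_\Lambda(B) + 1)\log N \big).
$$
The implied constant is absolute.
\end{prop}

We first replace each cell by a surface code patch. This is the layer construction of~\cite{WB}, used for weight reduction in~\cite{HLL, YBW}. We spell it out in order to follow the covering radius. We then add redundant checks, which shorten the paths in the Tanner graphs.

\subsection{Layer construction}

Let $I$ be the complex of a path, with $0$-cells $v_1, \dots, v_N$, with $1$-cells $e_1, \dots, e_{N-1}$ and $\partial e_i = v_i + v_{i+1}$. Its transpose $I^*$ has $0$-cells $v_i^*$ and $(-1)$-cells $e_i^*$, with $\partial v_i^* = e_{i-1}^* + e_i^*$ and $e_0^* = e_N^* = 0$. For a chain $u$ of $I^*$, let $u[i]$ be the coefficient of $v_i^*$. The maps $u \mapsto u[i]$ and $1 \mapsto v_i$ are chain maps $I^* \to \Z_2$ and $\Z_2 \to I$, and they induce isomorphisms in homology.

\medskip
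Color the cells of $B$ greedily by $\eta(b) \in [N]$, so that distinct cells at distance at most 4 in the incidence graph have distinct colors. The \emph{patch} of an $X$ check $s$ is a copy of $I^* \otimes I^*$ with dimensions shifted by $+1$. The patch of a qubit $q$ is a copy of $I \otimes I^*$. The patch of a $Z$ check $c$ is a copy of $I \otimes I$ with dimensions shifted by $-1$. Each patch has fewer than $4N^2$ cells, all of dimension $1$, $0$ or $-1$. The homology of the patch of $b$ is $\Z_2$, located in the dimension of $b$. Let $\hat B$ be the direct sum of the patches and let $D_0$ be its boundary map. Each patch inherits the site of its cell.

\medskip
An $X$ check $s$ and a $Z$ check $c$ share an even number of qubits. Let $\omega_{sc}$ be the $1$-chain of $I$ with boundary $\sum_{q \in s \cap c} v_{\eta(q)}$. Define $\theta_{sc}: I^* \to I$ by $\theta_{sc}(v_i^*) = e_i$ and $\theta_{sc}(e_i^*) = v_{i+1}$ when $e_i \in \omega_{sc}$, and by zero on all other cells. Evaluating on each cell, we find
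\begin{align} \label{eq:theta}
(\partial\theta_{sc} + \theta_{sc}\partial)(u) = \sum_{q \in s \cap c} u[\eta(q)] \, v_{\eta(q)}.
\end{align}
Using a subscript to indicate the patch, we glue the patches with the maps
\begin{align*}
D_1 (u \otimes w)_s &= \sum_{q \in \partial s} u[\eta(q)] \, (v_{\eta(s)} \otimes w)_q, \\
D_1 (a \otimes w)_q &= \sum_{c \in \partial q} w[\eta(c)] \, (a \otimes v_{\eta(q)})_c, \\
D_2 (u \otimes w)_s &= \sum_{c} w[\eta(c)] \, (v_{\eta(s)} \otimes \theta_{sc} u)_c,
\end{align*}
which are zero on the other patches. The map $D_1$ commutes with $D_0$, and~\eqref{eq:theta} gives $D_0D_2 + D_2D_0 = D_1^2$. Hence $D = D_0 + D_1 + D_2$ satisfies $D^2 = 0$ and $(\hat B, D)$ is a CSS code. The rows and columns of $D_0$ have weight at most 4. By the choice of the coloring, those of $D_1$ and $D_2$ have weight at most 1. Both Tanner graphs of $(\hat B, D)$ thus have degree at most 6.

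\begin{lemma} \label{lemma:homotopy}
There are chain maps $\Phi: B \to (\hat B, D)$ and $\Psi: (\hat B, D) \to B$, and a map $H$ on $\hat B$, such that
$$
\Psi\Phi = 1, \qquad \Phi\Psi = 1 + DH + HD.
$$
These three maps only connect cells or patches whose distance in the incidence graph of $B$ is at most 2.
\end{lemma}

\begin{proof}
Split each patch into its boundaries, a representative of its homology and a complement of its cycles. This gives maps $\phi: B \to \hat B$, $\psi: \hat B \to B$ and $h: \hat B \to \hat B$, acting patch by patch, with $\psi\phi = 1$, with $\phi\psi = 1 + D_0h + hD_0$, and such that $D_0\phi$, $\psi D_0$, $h\phi$, $\psi h$ and $h^2$ vanish.

Let $V = D_1 + D_2$. We use the homological perturbation lemma~\cite{Crainic}. In this setting, it states that if $Vh$ is nilpotent and $\Sigma = \sum_{j \geq 0} (Vh)^j V$, then
$$
\Phi = \phi + h\Sigma\phi, \qquad \Psi = \psi + \psi\Sigma h, \qquad H = h + h\Sigma h
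$$
satisfy the two required identities, and $\Phi$ and $\Psi$ are chain maps for the boundary maps $D$ on $\hat B$ and $\psi\Sigma\phi$ on $B$.

The map $V$ sends the patch of a cell to patches of cells of lower dimension. Therefore $Vh$ is nilpotent and $\Sigma = D_1 + D_2 + D_1hD_1$, which proves the claim about distances. The map $\psi\Sigma\phi$ lowers the dimension by exactly one, whereas the last two terms of $\Sigma$ go from $X$ check patches to $Z$ check patches. Hence $\psi\Sigma\phi = \psi D_1\phi$. This is the boundary map of $B$, because $D_1$ induces an isomorphism between the homologies of the patches of two incident cells.
\end{proof}

\subsection{Covering radius in the Tanner graph}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We argue for $X$ errors. For $Z$ errors, transpose the identities of Lemma~\ref{lemma:homotopy}. The map $\Psi$ induces an isomorphism in homology and it increases weights by a factor at most $(\Delta+1)^2$. This gives the dimension and the distance of $\hat B$.

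Let $\sigma$ be a syndrome of $\hat B$. Then $\Psi\sigma$ is a syndrome of $B$, whose cells are within distance 2 of $\sigma$ in $\Lambda$. Write $\Psi\sigma = \partial y$, where the qubits of $y$ are within distance $\rho_\Lambda(B)$ of $\Psi\sigma$. We obtain
\begin{align} \label{eq:correction}
\sigma = D(\Phi y + H\sigma),
\end{align}
and each qubit of this correction is within distance $r = \rho_\Lambda(B) + 4$ of $\sigma$ in $\Lambda$.

Each site carries between $N$ and $4N^2M$ checks of type $Z$. Arrange them as the nodes of a complete binary tree, filled level by level, and call the first $N$ nodes \emph{ports}. For each edge of $\Lambda$, join one port of each endpoint, using every port at most once. This defines an auxiliary graph with degree at most 4 on the $Z$ checks. Two checks whose sites are within distance $r$ are joined in this graph by a path of length at most
$$
r' = 2\log(4N^2M) + r(2\log N + 1).
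$$
For each auxiliary edge whose two checks have disjoint supports, add their product as a new check. This does not change the stabilizer group. Checks now have weight at most 12, each qubit is in at most 30 checks of type $Z$, and the ends of an auxiliary edge are at distance at most 4 in the Tanner graph.

The new syndrome of an error contains its old syndrome $\sigma$ and is determined by it. The correction in~\eqref{eq:correction} therefore produces the new syndrome. Each of its qubits is adjacent to a $Z$ check of its own patch, so it is within distance $4r'+1$ of $\sigma$ in the Tanner graph. Adding $X$ checks in the same way concludes the proof.
\end{proof}

\section{Correctability bound for iterated products} \label{sec:main}

In an iterated product, the diameter of $\Gamma$ is paid once and each factor costs a constant. We balance these two terms by taking about $\diam\Gamma$ factors.

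\begin{theo} \label{theo:main}
There exist a constant $C$ and an infinite family of $[[n,k,d]]$ CSS codes, whose Tanner graphs have degree at most 30, such that the following holds with $\gamma = C\sqrt{\log n \log\log n}$.
\begin{enumerate}
\item[(i)] $k \geq n2^{-\gamma}$ and $d \geq n2^{-\gamma}$.
\item[(ii)] Every $X$ or $Z$ syndrome has covering radius at most $\gamma$.
\item[(iii)] Given a perfect syndrome, the Union-Find decoder, with uniform or selective growth, corrects every error of weight at most $n2^{-\gamma}$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $m$ be large, take $A$ and $\Gamma$ from Proposition~\ref{prop:inner}, and set $t = \lfloor m/\log m \rfloor + 1$. Then $2^m < m^t \leq m2^m$, and property (i) of $\Gamma$ gives $\diam\Gamma \leq t$.

Let $B^{(0)}$ be a single qubit without checks, placed on a single vertex, and define $B^{(j+1)} = A \boxtimes B^{(j)}$. For $j \leq t$, the code $B^{(j)}$ is placed on the Cartesian power $\Gamma^j$ and its degree is at most $jm^c \leq \Delta$, where $\Delta = m^{c+1}$. With $K = m^c$, we have $1 + K\Delta \leq m^{2c+2}$. By Lemma~\ref{lemma:distance}, the code $B = B^{(t)}$ satisfies
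$$
k_B \geq 2^{mt}, \qquad d_B \geq \big(2^m/m^{3c+2}\big)^t = 2^{mt - O(m)}.
$$
A set of at least $d_A/(1+K\Delta)^2$ cells of $A$ occupies at least $2^m/m^{6c+4}$ sites. Proposition~\ref{prop:product} thus applies at every step with the constant $g = 6c+5$. By induction,
$$
\rho_{\Gamma^t}(B) \leq t + 2 + t(g+3) = O(m/\log m).
$$

Each site of $\Gamma^t$ carries at least one qubit and at most $M = m^{ct} = 2^{O(m)}$ cells, and $\Gamma^t$ has degree at most $\Delta$. Apply Proposition~\ref{prop:reduction} with $N = (\Delta+1)^4$, so that $\log N = O(\log m)$. The resulting code satisfies
$$
2^{mt} \leq k \leq n \leq 2^{mt+O(m)}, \qquad d \geq 2^{mt - O(m)},
$$
and all its syndromes have covering radius $O(m)$. By Proposition~\ref{prop:UF}, applied to the $X$ and $Z$ parts separately, the decoder corrects every error of weight up to $n2^{-O(m)}$. Finally, $\log n = \Theta(m^2/\log m)$, that is $m = \Theta(\sqrt{\log n \log\log n})$.
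\end{proof}

Lemma~\ref{lemma:linking} turns this theorem into a statement about the stabilizer group.

\begin{coro} \label{coro:stabilizers}
In the codes of Theorem~\ref{theo:main}, every $Z$ stabilizer is a product of checks that lie within distance $\gamma$ of its support in the Tanner graph. It commutes with every $X$ error whose syndrome is at distance larger than $\gamma$ from its support. The same holds with $X$ and $Z$ exchanged.
\end{coro}

This can be compared with the local topological order condition of~\cite{BHM}, which asks for local generation of the stabilizers supported in a ball. Here the support has an arbitrary shape, and $\gamma$ is much smaller than the diameter of the graph, which is $\Omega(\log n)$. In the two-dimensional toric code, this fails for the boundary of a large square.

\section{Conclusion}

A logarithmic covering radius is unavoidable for classical LDPC codes and for the quantum LDPC codes that have a classical slice. We showed that general quantum LDPC codes escape this bound, and that some of them allow the Union-Find decoder to correct $n^{1-o(1)}$ arbitrary errors.

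\medskip
We do not know whether a family of quantum LDPC codes with growing distance can have a bounded covering radius. By Proposition~\ref{prop:UF}, the decoder would then correct a constant fraction of the distance in a constant number of rounds. We have no lower bound that tends to infinity for general codes. A more modest goal is to remove the factor $\sqrt{\log\log n}$. The recent good quantum locally testable codes~\cite{GJ, CHLT} may help, provided that they can be made to satisfy the hypotheses of Section~\ref{sec:product}.

\medskip
The constants of our construction are far too large for practical use. It would be interesting to compute the covering radius of short codes with dense logical errors, and to extend the analysis to noisy syndrome measurements.

\end{document}
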